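\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\lker}{lker}
\DeclareMathOperator{\rker}{rker}
\newcommand{\m}{\mathfrak{m}}

\title{On the universality of algebras of almost minimal rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that, over every field, recognising algebras of almost minimal rank is as hard as deciding whether a system of polynomial equations has a solution. Given a system over $F$, we construct a local algebra $A$ of polynomial size, with $A/\rad A=F$ and $(\rad A)^3=0$, whose rank over an extension $K$ of $F$ is $2\dim A$ if the system is solvable in $K$ and $2\dim A+1$ otherwise. Thus almost minimal rank is NP-hard to recognise over every field. Over $\mathbb F_p(t)$ with $p$ odd it is undecidable, although minimal rank is decidable there for the same class of algebras.

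The question comes from the characterisation problem considered in [1], [2] and [3].
\end{abstract}

\begin{definition}
Let $\varphi\colon U\times V\to W$ be a bilinear map over a field $F$. A \emph{bilinear algorithm} of length $r$ for $\varphi$ is an identity
\begin{equation}
\varphi(x,y)=\sum_{s=1}^r f_s(x)g_s(y)z_s
\end{equation}
with $f_s\in U^*$, $g_s\in V^*$, $z_s\in W$. The least possible length is the \emph{rank} $R(\varphi)$. The rank $R(A)$ of an algebra is the rank of its multiplication.
\end{definition}

All algebras below are finite-dimensional, associative and unital. For a field extension $K/F$ we put $A_K=A\otimes_F K$ and take its rank over $K$. By the Alder--Strassen theorem [4], $R(A)\geq 2\dim A-t(A)$, where $t(A)$ is the number of maximal two-sided ideals of $A$.

\begin{definition}
The \emph{excess} of $A$ is $e(A)=R(A)-2\dim A+t(A)$. The algebra has \emph{minimal rank} if $e(A)=0$ and \emph{almost minimal rank} if $e(A)=1$.
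\end{definition}

Algebras of minimal rank are understood: local ones were studied by B\"uchi and Clausen [5], and Bl\"aser [6] completed the characterisation over arbitrary fields. For almost minimal rank, the semisimple algebras were classified by Bl\"aser and de Voltaire [1] over $\mathbb R$, and by Lysikov [2,~3] over infinite fields of characteristic other than $2$. Lysikov also gave a criterion for local algebras, which asks for two bases and two collections of vectors with certain incidences.

We will see that no effective classification is possible in general. Lysikov's theorem on quaternion algebras shows how arithmetic can enter: such an algebra has rank $7$ when the associated conic has a rational point, and rank $8$ when it has none [2]. For local algebras, the conic can be replaced by any affine variety (Theorem~\ref{th:univ}). This follows from an exact formula for the rank of a large family of algebras (Theorem~\ref{th:formula}).

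For arbitrary tensors, computing the rank is NP-hard by H\aa stad [7], and is equivalent to solving polynomial systems by Shitov [8] and by Schaefer and \v Stefankovi\v c [9]. Their reductions do not address algebras, nor ranks at a bounded distance from the Alder--Strassen bound, and we do not use them.

\begin{definition}
For a bilinear map $\mu\colon U\times U\to W$, let $A(\mu)=F\oplus U\oplus W$ with the product
\begin{equation}
(\alpha+u+w)(\alpha'+u'+w')=\alpha\alpha'+(\alpha u'+\alpha' u)+(\alpha w'+\alpha' w+\mu(u,u')).
\end{equation}
We call algebras of this form \emph{short}.
\end{definition}

The algebra $A(\mu)$ is local, with radical $\m=U\oplus W$, so $e(A)=R(A)-2\dim A+1$. Short algebras are exactly the algebras with $A/\rad A=F$ and $(\rad A)^3=0$. We write
\[
\mathfrak l=\{x\in\m\mid x\m=0\}=\lker\mu\oplus W,\qquad
\mathfrak r=\{y\in\m\mid \m y=0\}=\rker\mu\oplus W.
\]

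The first two lemmas use standard tools: Karatsuba's identity, substitution and sandwiching (see [10, Chapter~17]). Lemma~\ref{l:normal} is a version, for arbitrary excess, of the two-component form of an algorithm from [2].

\begin{lemma}\label{l:upper}
Let $\mu=\sum_{i=1}^{n+e}p_i\otimes q_i\otimes\omega_i$ with $p_i,q_i\in U^*$ and $\omega_i\in W$. Suppose that there are $w_1,\dots,w_n\in U$ with $p_i(w_j)=q_i(w_j)=\delta_{ij}$ for $i,j\leq n$. Then $e(A(\mu))\leq e$.
\end{lemma}

\begin{proof}
The maps $\sigma(u)=u-\sum_{i\leq n}p_i(u)w_i$ and $\sigma'(u)=u-\sum_{i\leq n}q_i(u)w_i$ are projections of rank $\dim U-n$. The product of $\alpha+u+w$ and $\alpha'+u'+w'$ equals
\begin{multline*}
\alpha\alpha'\Bigl(1-\sum_{i\leq n}w_i\Bigr)
+\sum_{i\leq n}(\alpha+p_i(u))(\alpha'+q_i(u'))\,w_i
+\sum_{i\leq n}p_i(u)q_i(u')(\omega_i-w_i)\\
+\sum_{i>n}p_i(u)q_i(u')\,\omega_i+\alpha'(\sigma(u)+w)+\alpha(\sigma'(u')+w').
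\end{multline*}
This gives an algorithm of length $1+2n+e+2(\dim U-n+\dim W)=2\dim A(\mu)-1+e$.
\end{proof}

\begin{lemma}\label{l:normal}
Let $A$ be a short algebra of excess $e$. There are decompositions $\m=X\oplus\mathfrak l=Y\oplus\mathfrak r$ and a bilinear algorithm $(f_s,g_s,z_s)$ for the multiplication $(F\oplus X)\times(F\oplus Y)\to A$, indexed by a disjoint union $I\sqcup J\sqcup T$, such that
\begin{enumerate}
\item the forms $f_i$, $i\in I$, vanish at $1$ and restrict to a basis of $X^*$;
\item the forms $g_j$, $j\in J$, vanish at $1$ and restrict to a basis of $Y^*$;
\item $|T|=e+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an algorithm of length $2\dim\m+e+1$ for $A$. The forms $f_s$ span $A^*$, so those with indices in some set $I^+$ restrict to a basis of $\m^*$. Their common kernel is spanned by a unit $a$. The map $y\mapsto ay$ is injective, so the forms $g_s$ with $s\notin I^+$ span $A^*$. Hence those with indices in some set $J^+$, disjoint from $I^+$, restrict to a basis of $\m^*$. Their common kernel is spanned by a unit $b$. Using $xy=a^{-1}\bigl((ax)(yb)\bigr)b^{-1}$, we may assume that $a=b=1$. Let $T$ be the set of the $e+1$ indices outside $I^+\cup J^+$.

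Choose $I^-\subset I^+$ such that the $f_i$, $i\in I^-$, restrict to a basis of $\mathfrak l^*$. Let $X$ be their common kernel in $\m$, and let $I=I^+\setminus I^-$. Define $J^-$, $Y$ and $J$ in the same way from $\mathfrak r$. The terms with indices in $I^-\cup J^-$ vanish on $(F\oplus X)\times(F\oplus Y)$ and can be dropped.
\end{proof}

In the setting of Lemma~\ref{l:normal}, let $(u_i)_{i\in I}$ and $(v_j)_{j\in J}$ be the bases of $X$ and $Y$ dual to $(f_i)$ and $(g_j)$, and let $Z=\lin\{z_s\mid s\in T\}$. Computing the products $1\cdot1$, $u_i\cdot 1$, $1\cdot v_j$ and $u_iv_j$ by the algorithm, we get
\begin{equation}\label{eq:normal}
1\equiv0,\qquad u_i\equiv g_i(1)z_i,\qquad v_j\equiv f_j(1)z_j,\qquad
u_iv_j\equiv g_i(v_j)z_i+f_j(u_i)z_j\pmod Z.
\end{equation}
For $e=0$ this recovers the known description of minimal rank for short algebras (cf.\ [5,~6]).

\begin{corollary}\label{c:min}
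The algebra $A(\mu)$ has minimal rank if and only if there are $w_1,\dots,w_n\in U$ that form a basis of $U$ modulo $\lker\mu$ and also modulo $\rker\mu$, and satisfy $\mu(w_i,w_j)=0$ for $i\neq j$.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{l:upper}. If $e=0$, then $Z=F$, and \eqref{eq:normal} gives $u_iv_j\in\lin\{u_i,v_j\}\cap W$. So $u_iv_j=0$ unless the $U$-components of $u_i$ and $v_j$ are proportional. The $U$-components of the $u_i$ are linearly independent, and so are those of the $v_j$. Moreover, the matrix $(u_iv_j)$ has no zero row or column. Hence proportionality defines a bijection between $I$ and $J$, and the $U$-components of the $u_i$ are the required vectors.
\end{proof}

We now introduce the algebras whose rank will be computed.

\begin{definition}
Let $V_1,\dots,V_m$ be nonzero coordinate spaces with the standard dot product. Put $V=V_1\oplus\dots\oplus V_m$, and let $P,Q\colon V\to D$ be surjective linear maps onto a vector space $D$. The \emph{block algebra} of these data is $A(\mu)$, where $W$ has a basis $\omega_1,\dots,\omega_m$ and
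\begin{equation}
U=\{(a,a')\in V\times V\mid Pa=Qa'\},\qquad
\mu\bigl((a,a'),(b,b')\bigr)=\sum_{k=1}^m(a_k\cdot b'_k)\,\omega_k.
\end{equation}
Here $a_k$ and $b'_k$ denote components in $V_k$.
\end{definition}

The next lemma is the main step. Its proof discards a number of blocks proportional to the excess, but loses nothing in the bound on $\dim G$.

\begin{lemma}\label{l:main}
If a block algebra $A$ has excess $e$, then there is a subspace $G\subset D$ with $\dim G\leq 2e$ such that
\[
Q(V_k)\subset P(V_k)+G
\]
for all but at most $33e+9$ indices $k$.
\end{lemma}

\begin{proof}
Let $n=\dim V$. We may assume that $n\geq m>33e+9$. Take the algorithm of Lemma~\ref{l:normal}. Both projections $U\to V$ are surjective. Therefore the first one identifies $X\cong\m/\mathfrak l$ with $V$, and the second one identifies $Y\cong\m/\mathfrak r$ with $V$. This gives decompositions $X=\bigoplus X_k$ and $Y=\bigoplus Y_k$ with
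\[
xy=\sum_k(x_k\cdot y_k)\,\omega_k\qquad(x\in X,\ y\in Y).
\]
The algorithm has $2n+e+1$ terms. Fix $\lambda\in A^*$ with $\lambda(\omega_k)=1$ for all $k$. Then $\lambda(xy)=x\cdot y$ is a nondegenerate pairing of $X$ and $Y$.

Call a member of a family of vectors \emph{isolated} if it is nonzero and no other member is a nonzero multiple of it. Suppose that a linearly independent subfamily omits at most $h$ members. Each omitted member is a nonzero multiple of at most one member of the subfamily. So all but at most $2h$ members of the family are isolated and belong to the subfamily.

\smallskip
Step 1. Most terms of the algorithm come in pairs.

In this step we consider the vectors $z_s$ modulo $W+Z$. Since $1\in Z$, $\dim Z\leq e+1$ and $X\cap W=0$, we have $\dim X\cap(W+Z)\leq e$. So some $n-e$ of the $u_i$ are independent modulo $W+Z$. By \eqref{eq:normal}, for these indices $g_i(1)\neq0$ and the $z_i$ are independent. Hence there is $I_1\subset I$ with $|I_1|\geq n-2e$ such that, for $i\in I_1$, we have $g_i(1)\neq 0$ and $z_i$ is isolated in the family $(z_s)_{s\in I}$. Likewise there is $J_1\subset J$ with $|J_1|\geq n-2e$ such that, for $j\in J_1$, we have $f_j(1)\neq0$ and $z_j$ is isolated in $(z_s)_{s\in J}$. As $u_iv_j\in W$,
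\begin{equation}\label{eq:rel}
g_i(v_j)z_i+f_j(u_i)z_j\equiv0\pmod{W+Z}\qquad(i\in I,\ j\in J).
\end{equation}

For $(i,j)\in I_1\times J_1$, the two coefficients in \eqref{eq:rel} are both zero or both nonzero. In the latter case call $(i,j)$ a \emph{pair}. If $(i,j)$ is a pair and $g_i(v_{j'})\neq0$ for some $j'\in J$, then $z_{j'}$ is a nonzero multiple of $z_i$, and hence of $z_j$. So $j'=j$. Thus $g_i|_Y$ is a nonzero multiple of $g_j|_Y$, and in the same way $f_j|_X$ is a nonzero multiple of $f_i|_X$. In particular, different pairs are disjoint. After rescaling $g_i,z_i$ and $f_j,z_j$, we may write, for each pair $\pi=(i,j)$,
\[
f_\pi=f_i|_X=f_j|_X,\qquad g_\pi=g_i|_Y=g_j|_Y,\qquad d_\pi=z_i+z_j\in A.
\]
The forms $f_\pi$ are linearly independent, and so are the forms $g_\pi$.

The matrix $(\lambda(u_iv_j))$ is invertible, so its $I_1\times J_1$ submatrix has rank at least $n-4e$. The terms indexed by $T$ contribute to it a matrix of rank at most $e+1$. The other terms contribute only to the entries at pairs. Hence there are at least $n-5e-1$ pairs, and at most $h=11e+3$ terms are unpaired.

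\smallskip
Step 2. Most blocks are computed by pairs.

For $x\in X$ and $y\in Y$ we have
\begin{equation}\label{eq:pairs}
\sum_k(x_k\cdot y_k)\,\omega_k=\sum_\pi f_\pi(x)g_\pi(y)\,d_\pi+\sum_{s\text{ unpaired}}f_s(x)g_s(y)\,z_s.
\end{equation}
Reduce this modulo $W$, and regard the two sums on the right as linear maps $X\to Y^*\otimes(A/W)$. They add up to zero. The rank of the first is the number of pairs with $d_\pi\notin W$, and the rank of the second is at most $h$. So $d_\pi\in W$ for all but at most $h$ pairs.

Now reduce \eqref{eq:pairs} modulo the span $Z'$ of the unpaired $z_s$. Since $\dim Z'\leq h$, all but at most $2h$ of the vectors $\omega_k$ are isolated modulo $Z'$. For such $k$, let $\Pi_k$ be the set of pairs for which $d_\pi$ is a nonzero multiple of $\omega_k$ modulo $Z'$. These sets are disjoint.

We claim that $(f_\pi)_{\pi\in\Pi_k}$ is a basis of $X_k^*$, regarded as the space of forms on $X$ that vanish on every $X_l$ with $l\neq k$. For fixed $y\in Y$, the image of the map $X\to A/Z'$, $x\mapsto xy$, is spanned by the $\omega_l$ with $y_l\neq0$. By \eqref{eq:pairs} it is also spanned by the $d_\pi$ with $g_\pi(y)\neq0$.

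First take $y=v_j$, where $\pi=(i,j)\in\Pi_k$. The image is the line spanned by $\omega_k$. As $\omega_k$ is isolated, every $l\neq k$ with $y_l\neq0$ has $\omega_l\in Z'$. So $f_\pi(x)d_\pi\equiv(x_k\cdot y_k)\omega_k$, and $f_\pi\in X_k^*$.

Next take $y\in Y_k$. Every pair with $g_\pi(y)\neq0$ then either lies in $\Pi_k$ or has $d_\pi\in Z'$. So the form $x\mapsto x_k\cdot y$ is a combination of the $f_\pi$, $\pi\in\Pi_k$. This proves the claim. By symmetry, $(g_\pi)_{\pi\in\Pi_k}$ is a basis of $Y_k^*$.

Call $k$ \emph{good} if $\omega_k$ is isolated modulo $Z'$ and $d_\pi\in W$ for all $\pi\in\Pi_k$. At most $3h=33e+9$ indices are not good.

\smallskip
Step 3. The remaining terms have rank at most $e$ on the good blocks.

Write $X=X'\oplus X''$ and $Y=Y'\oplus Y''$, where $X',Y'$ are the sums of the good blocks and $X'',Y''$ are the sums of the others. Put $n''=\dim X''=\dim Y''$. Let $\Pi$ be the union of the $\Pi_k$ over good $k$, and let $B$ be the set of indices that belong to no pair in $\Pi$. Then $|\Pi|=n-n''$ and $|B|=2n''+e+1$. For $\pi\in\Pi$, the form $f_\pi$ vanishes on $X''$ and $g_\pi$ vanishes on $Y''$.

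We claim that
\begin{equation}\label{eq:span}
\dim\lin\{f_s|_X\mid s\in B\}\leq n''+e.
\end{equation}
Otherwise $B=B_1\sqcup B_2$, where $|B_2|=n''$ and the $f_s|_X$, $s\in B_1$, are independent. Choose $a\in1+X$ with $f_s(a)=0$ for all $s\in B_1$. For $y\in Y''$, only terms from $B_2$ contribute to $ay$. The space $aY''$ has dimension $n''$ and lies in $\m$. Therefore $z_s\in\m$ for all $s\in B_2$.

For $\pi=(i,j)\in\Pi$ we have $f_j(a)=f_i(a)+f_j(1)$, so
\[
0\equiv av_j\equiv f_i(a)z_i+f_j(a)z_j=f_i(a)d_\pi+f_j(1)z_j\pmod\m.
\]
Since $d_\pi\in W$ and $f_j(1)\neq0$, both $z_j$ and $z_i=d_\pi-z_j$ lie in $\m$. Thus $z_s\in\m$ for every $s\notin B_1$, and the algorithm gives $a\cdot1\in\m$. This contradiction proves \eqref{eq:span}.

The span in \eqref{eq:span} contains the forms $x\mapsto\lambda(xy)$ with $y\in Y''$. They make up a space of dimension $n''$ and vanish on $X'$. So the restrictions $f_s|_{X'}$, $s\in B$, span a space of dimension at most $e$. The symmetric argument, which uses $g_i(1)\neq0$, gives the same bound for the $g_s|_{Y'}$. Consequently both spaces
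\[
S=\Bigl\{\sum_{s\in B}f_s(x)g_s(1)z_s\Bigm|x\in X'\Bigr\},\qquad
S'=\Bigl\{\sum_{s\in B}f_s(1)g_s(y)z_s\Bigm|y\in Y'\Bigr\}
\]
have dimension at most $e$.

\smallskip
Step 4. Construction of $G$.

Let $k$ be good, $x\in X_k$ and $y\in Y_k$. Computing $x\cdot1$ and $1\cdot y$, we get
\[
x\equiv\sum_{\pi=(i,j)\in\Pi_k}f_\pi(x)g_i(1)z_i\pmod S,\qquad
y\equiv\sum_{\pi=(i,j)\in\Pi_k}f_j(1)g_\pi(y)z_j\pmod{S'}.
\]
The $f_\pi$ here form a basis of $X_k^*$, and $g_i(1)\neq0$. So the first congruence shows that $z_i\in X_k+S$ for every $(i,j)\in\Pi_k$. Then $z_j\in X_k+S+W$, and the second congruence gives
\[
Y_k\subset X_k+S+S'+W.
\]
Let $\Delta\colon A\to D$ be the linear map that vanishes on $F\oplus W$ and sends $(a,a')\in U$ to $Pa=Qa'$. We have $\Delta(X_k)=P(V_k)$ and $\Delta(Y_k)=Q(V_k)$. Hence $G=\Delta(S+S')$ has the required properties.
\end{proof}

\begin{definition}
Let $\mathcal C$ be a finite family of nonempty affine subspaces of $F^d$. Its \emph{transversal dimension} $\rho(\mathcal C)$ is the least dimension of a linear subspace that meets every member of $\mathcal C$. The family in $K^d$ given by the same equations is denoted by $\mathcal C_K$.
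\end{definition}

\begin{theorem}\label{th:formula}
Let $F$ be any field, and let $\mathcal C$ be a family of $l\geq1$ nonempty affine subspaces of $F^d$, $d\geq1$. With polynomially many field operations one can construct a short algebra $A$ of dimension $O(ld^2)$ such that, for every field extension $K/F$,
\begin{equation}
R(A_K)=2\dim A-1+\left\lceil\frac{\rho(\mathcal C_K)}2\right\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Add the whole space $D=F^d$ to the family, which does not change $\rho$, and repeat each member $33d+10$ times. Write the $k$-th member of the resulting list as $\beta_k+\eta_k(F^{s_k})$, where $\eta_k$ is linear and $s_k\leq d$. For the added copies of $D$, take $\beta_k=0$ and $\eta_k=\mathrm{id}$. Put $V_k=F\oplus F^{s_k}$, and define $P$ and $Q$ on $V_k$ by
\[
P(\tau,v)=\eta_k(v),\qquad Q(\tau,v)=\tau\beta_k+\eta_k(v).
\]
Both maps $V\to D$ are surjective. Let $A$ be the block algebra. The construction commutes with extension of scalars, so it is enough to treat $K=F$. Put $e=\lceil\rho(\mathcal C)/2\rceil\leq d$.

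We first prove $e(A)\leq e$. Choose a subspace $G=\lin\{\gamma_1,\gamma'_1,\dots,\gamma_e,\gamma'_e\}$ that meets all members of the family. For each block choose $v,v'\in F^{s_k}$ as follows. For the $r$-th added copy of $D$ with $r\leq e$, take $v=\gamma_r$ and $v'=\gamma'_r$. For every other block, take $v=0$ and any $v'$ with $\beta_k+\eta_k(v')\in G$. Let $\varepsilon_1,\dots,\varepsilon_{s_k}$ be the standard basis of $F^{s_k}$, and put
\begin{align*}
a_0&=(1-v\cdot v',\,v),& a_i&=(-v'_i,\,\varepsilon_i),\\
a'_0&=(1,\,v'),& a'_i&=(0,\varepsilon_i)-v_ia'_0\qquad(1\leq i\leq s_k).
\end{align*}
Then $a_i\cdot a'_j=\delta_{ij}$ for $0\leq i,j\leq s_k$. The vectors $Pa_0$ and $Qa'_0$ lie in $G$, and $Pa_i-Qa'_i=v_iQa'_0\in G$ for $i\geq1$.

Collecting these vectors over all blocks, we obtain dual bases $(a_c)$ and $(a'_c)$ of $V$ with $Pa_c-Qa'_c\in G$ for all $c$. There are $e$ special indices $c_1,\dots,c_e$ with $Pa_{c_r}=\gamma_r$ and $Qa'_{c_r}=\gamma'_r$. These $2e$ vectors span $G$. So for each non-special $c$ there are scalars $\theta_r,\theta'_r$ such that
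\[
w_c=\Bigl(a_c+\sum_r\theta_ra_{c_r},\ a'_c+\sum_r\theta'_ra'_{c_r}\Bigr)\in U.
\]
Define $p_c(a,a')=a\cdot a'_c$ and $q_c(a,a')=a_c\cdot a'$. Then $\mu=\sum_cp_c\otimes q_c\otimes\omega_{k(c)}$, where $k(c)$ is the block of $c$. For non-special $c,c'$ we have $p_c(w_{c'})=q_c(w_{c'})=\delta_{cc'}$. Lemma~\ref{l:upper} gives $e(A)\leq e$.

Conversely, let $G$ now be the subspace from Lemma~\ref{l:main}. Since $e(A)\leq d$, at most $33d+9$ blocks are exceptional. So each member of $\mathcal C$ has a copy $k$ with
\[
\beta_k\in Q(V_k)\subset P(V_k)+G=\eta_k(F^{s_k})+G.
\]
This means that $G$ meets that member. Hence $\rho(\mathcal C)\leq2e(A)$, and $e\leq e(A)$.
\end{proof}

Thus one multiplication above the Alder--Strassen bound pays for a two-dimensional transversal. Two dimensions are enough to express arbitrary equations by incidences, in the spirit of von Staudt's constructions and of the encoding by rank-three matrix completion in [8].

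\begin{theorem}\label{th:univ}
Let $\Sigma$ be a finite system of polynomial equations over a field $F$. With polynomially many field operations one can construct a short algebra $A$ over $F$ such that, for every field extension $K/F$,
\begin{equation}
R(A_K)=\begin{cases}2\dim A&\text{if $\Sigma$ has a solution in $K$},\\ 2\dim A+1&\text{otherwise.}\end{cases}
\end{equation}
In particular, $A_K$ has almost minimal rank if and only if $\Sigma$ is solvable in $K$.
\end{theorem}

\begin{proof}
After introducing new unknowns, we may assume that $\Sigma$ consists of affine-linear equations and equations $\xi_a\xi_b=\xi_c$ in unknowns $\xi_1,\dots,\xi_n$. We may also assume that the linear equations are consistent. If they are not, replace $\Sigma$ by the unsolvable system $\xi_1=0$, $\xi_2=1$, $\xi_1\xi_1=\xi_2$.

In the space with coordinates $(h_1,h_2,p,q)\in F\times F\times F^n\times F^n$, consider the family $\mathcal C$ of the following nonempty affine subspaces:
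\begin{align*}
C_1&:\quad h_1=1,\ h_2=0,\ q=0,\ p\text{ satisfies the linear equations of }\Sigma;\\
C_2&:\quad h_1=0,\ h_2=1,\ p=0;\\
C_3&:\quad h_1=h_2=1,\ p=q;\\
C_{abc}&:\quad h_1=1,\ h_2=p_a,\ q_b=p_c,\quad\text{for each equation }\xi_a\xi_b=\xi_c.
\end{align*}
The plane $p=q=0$ meets all of them except possibly $C_1$. Hence $\rho(\mathcal C_K)\leq3$.

A linear subspace over $K$ that meets $C_1$ and $C_2$ has dimension at least $2$. If its dimension is $2$, it is spanned by vectors $(1,0,\xi,0)$ and $(0,1,0,\xi')$, where $\xi$ satisfies the linear equations. It meets $C_3$ exactly when $\xi'=\xi$. In that case its points with $h_1=1$ are $(1,\tau,\xi,\tau\xi)$, $\tau\in K$, so it meets $C_{abc}$ exactly when $\xi_a\xi_b=\xi_c$.

Therefore $\rho(\mathcal C_K)=2$ if $\Sigma$ is solvable in $K$, and $\rho(\mathcal C_K)=3$ otherwise. It remains to apply Theorem~\ref{th:formula}.
\end{proof}

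\begin{corollary}\label{c:hard}
Consider the problem of deciding whether a short algebra over $F$, given by its structure constants, satisfies $e(A)\leq1$.
\begin{enumerate}
\item For constants in the prime field, the problem is polynomial-time equivalent to deciding solvability in $F$ of polynomial systems over the prime field. In particular, it is NP-hard for every $F$, NP-complete for finite $F$, complete for the existential theory of the reals for $F=\mathbb R$, and equivalent to Hilbert's tenth problem over $\mathbb Q$ for $F=\mathbb Q$.
\item For $F=\mathbb F_p(t)$ with $p$ odd, and constants in $F$, the problem is undecidable.
\end{enumerate}
The hardness and undecidability statements also hold for deciding whether $e(A)=1$.
\end{corollary}

\begin{proof}
The condition $R(A)\leq2\dim A$ is the solvability of a polynomial system of polynomial size. The opposite reduction is Theorem~\ref{th:univ}. It uses only Gaussian elimination, so over a prime field it runs in polynomial time, and it never produces an algebra of excess $0$. For the second part, use Pheidas's theorem [11]: for odd $p$, no algorithm decides whether polynomial equations over $\mathbb F_p[t]$ have a solution in $\mathbb F_p(t)$.
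\end{proof}

There is no local-global principle either. Selmer's equation $3x^3+4y^3+5=0$ is solvable in $\mathbb R$ and in every $\mathbb Q_p$, but not in $\mathbb Q$ [12]. So there is an algebra over $\mathbb Q$ that has almost minimal rank over every completion of $\mathbb Q$, but not over $\mathbb Q$ itself.

The next theorem shows that, for short algebras over infinite fields of characteristic other than $2$, these difficulties do not arise at excess $0$.

\begin{theorem}\label{th:min}
Let $F$ be an infinite field of characteristic other than $2$. Given a supply of distinct elements of $F$, one can decide whether a short algebra over $F$ has minimal rank using polynomially many field operations and computations of the roots in $F$ of a univariate polynomial. In particular, this property is decidable over $\mathbb Q$, and over $\mathbb F_p(t)$ for odd $p$.
\end{theorem}

\begin{proof}
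We test the condition of Corollary~\ref{c:min}, and reject as soon as a necessary condition fails. Regard $\mu$ as a map $V'\times V''\to W$, where $V'=U/\lker\mu$ and $V''=U/\rker\mu$. These spaces must have the same dimension $n$.

If the $w_i$ exist, then the vectors $\mu(w_i,w_i)$ are nonzero. So among any $n\dim W+1$ functionals on $W$ with coordinates $(1,\tau,\tau^2,\dots)$, for distinct $\tau$, there is one, $\lambda$, for which the pairing $b=\lambda\circ\mu$ is nondegenerate. Find such a $\lambda$. For $\nu$ in a basis of $W^*$, define an operator $M_\nu$ on $V'$ by $\nu(\mu(x,y))=b(M_\nu x,y)$. The images of the $w_i$ would be common eigenvectors, so these operators must be simultaneously diagonalisable over $F$.

Compute the decomposition $V'=\bigoplus V'_k$ into common eigenspaces, and the decomposition $V''=\bigoplus V''_k$ dual to it under $b$. Then $\mu(V'_k,V''_l)=0$ for $k\neq l$, and on $V'_k\times V''_k$ the map $\mu$ is $b$ times a fixed vector. Let $U_k$ be the intersection of $V'_k\times V''_k$ with the image of $U$ in $V'\times V''$. The image of each $w_i$ must lie in some $U_k$.

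A symmetric form has an orthogonal basis, since the characteristic is not $2$. So the $w_i$ exist if and only if every $U_k$ contains a subspace $\Lambda$ of dimension $\dim V'_k$ on which the form $((x,y),(\tilde x,\tilde y))\mapsto b(x,\tilde y)$ is symmetric and nondegenerate. Equivalently, $\Lambda$ is Lagrangian for the symplectic form $b(x,\tilde y)-b(\tilde x,y)$ on $V'_k\times V''_k$, and meets both factors trivially.

Such a $\Lambda$ exists if and only if $U_k^\perp\subset U_k$ and $U_k$ projects onto both factors. Necessity is clear. Conversely, under these conditions $U_k^\perp$ meets both factors trivially. Hence the intersections of $U_k$ with the two factors embed as isotropic subspaces in the symplectic space $U_k/U_k^\perp$. A general Lagrangian subspace of this quotient meets both of them trivially, and its preimage is the required $\Lambda$. The two conditions on $U_k$ are checked by linear algebra.
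\end{proof}

Finally, almost minimal rank is hard to recognise even approximately. We use the theorem of Dinur, Regev and Smyth [13]: for every constant $\chi\geq2$, it is NP-hard to distinguish $2$-colourable $3$-uniform hypergraphs from those that are not $\chi$-colourable. The reduction uses the familiar device of replacing assignments by linear functionals on polynomials of bounded degree. A related gap theorem for linear spaces of matrices over finite fields is proved in [14].

\begin{theorem}\label{th:gap}
For every field $F$ and every fixed integer $c\geq1$, it is NP-hard to distinguish short algebras over $F$ with $e(A)=1$ from those with $e(A)>c$. The structure constants may be taken in the prime field.
\end{theorem}

\begin{proof}
Put $k=2c$. Given a $3$-uniform hypergraph, introduce a variable $\xi_a$ for each vertex $a$, and put $\Phi_E=\prod_{a\in E}(1-\xi_a)$ for each edge $E$. Let $D$ be the dual of the space of polynomials of degree at most $3k$. For a vertex $a$, let $C_a$ consist of the $\gamma\in D$ with $\gamma(1)=1$ that vanish on all multiples of $\xi_a$, and of each $\Phi_E$, in this space. It is nonempty, since it contains evaluation at the point with $\xi_a=0$ and all other coordinates equal to $1$. The family $\mathcal C=(C_a)$ has polynomial size and is defined over the prime field. Let $A$ be its algebra from Theorem~\ref{th:formula}.

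If the hypergraph has a proper colouring with colours $0$ and $1$, then each $C_a$ contains evaluation at this colouring or at the opposite one. Also $0\notin C_a$. Hence $1\leq\rho(\mathcal C)\leq2$ and $e(A)=1$.

Now suppose that $e(A)\leq c$. Then there are $\gamma_a\in C_a$ that together span a space of dimension at most $k$. Define $\chi_0=1$ and $\chi_j=3^{j-1}\chi_{j-1}+1$. We show by induction on $j\leq k$ that a set $M$ of vertices with $\dim\lin\{\gamma_a\mid a\in M\}\leq j$ induces a $\chi_j$-colourable hypergraph. For $j=0$ the set is empty.

Suppose that $M$ violates the claim for some $j\geq1$. We choose edges $E_1,\dots,E_j\subset M$ successively, so that at each stage $\gamma_{a_1},\dots,\gamma_{a_i}$ are independent for all $a_1\in E_1,\dots,a_i\in E_i$. Given $E_1,\dots,E_i$ with $0\leq i<j$, these choices span at most $3^i$ subspaces of dimension $i$. By induction, the vertices of $M$ whose vectors lie in these subspaces can be coloured with $3^i\chi_{j-1}$ colours. The other vertices of $M$ contain an edge, since otherwise one more colour would suffice. Take this edge as $E_{i+1}$.

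Fix $a\in M$. For all $a_1\in E_1,\dots,a_j\in E_j$, the functional $\gamma_a$ is a combination of $\gamma_{a_1},\dots,\gamma_{a_j}$. So it vanishes on the multiples of $\xi_{a_1}\cdots\xi_{a_j}$. Every monomial of $\Phi=\prod_{i=1}^j(1-\Phi_{E_i})$ is such a multiple, which gives $\gamma_a(\Phi)=0$. But $\gamma_a$ also vanishes on the multiples of each $\Phi_{E_i}$, so $\gamma_a(\Phi)=\gamma_a(1)=1$. This contradiction completes the induction.

Thus a hypergraph that is not $\chi_k$-colourable gives $e(A)>c$, and the theorem follows from [13].
\end{proof}

The algebras constructed in Theorem~\ref{th:formula} are noncommutative, and the construction depends on $\mathfrak l\neq\mathfrak r$. Our results therefore leave open the classification of commutative algebras of almost minimal rank.

\smallskip
{\bf Bibliography}

\begin{enumerate}
\item M.~Bl\"aser, A.~M.~de~Voltaire. Semisimple algebras of almost minimal rank over the reals // Theoretical Computer Science.~--- 2009.~--- vol.~410, no.~50.~--- pp.~5202--5214.
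\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras.~--- arXiv preprint, June 2012.
\item V.~V.~Lysikov. On the algebras of almost minimal rank // Discrete Mathematics and Applications.~--- 2012.~--- vol.~22.~--- doi:10.1515/dma-2012-034.
\item A.~Alder, V.~Strassen. On the algorithmic complexity of associative algebras // Theoretical Computer Science.~--- 1981.~--- vol.~15.~--- pp.~201--211.
\item W.~B\"uchi, M.~Clausen. On a class of primary algebras of minimal rank // Linear Algebra and its Applications.~--- 1985.~--- vol.~69.~--- pp.~249--268.
\item M.~Bl\"aser. A complete characterization of the algebras of minimal bilinear complexity // SIAM Journal on Computing.~--- 2004.~--- vol.~34, no.~2.~--- pp.~277--298.
\item J.~H\aa stad. Tensor rank is NP-complete // Journal of Algorithms.~--- 1990.~--- vol.~11, no.~4.~--- pp.~644--654.
\item Y.~Shitov. How hard is the tensor rank?~--- arXiv:1611.01559, 2016.
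\item M.~Schaefer, D.~\v Stefankovi\v c. The complexity of tensor rank // Theory of Computing Systems.~--- 2018.~--- vol.~62.~--- pp.~1161--1174.
\item P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item T.~Pheidas. Hilbert's tenth problem for fields of rational functions over finite fields // Inventiones Mathematicae.~--- 1991.~--- vol.~103.~--- pp.~1--8.
\item E.~S.~Selmer. The Diophantine equation $ax^3+by^3+cz^3=0$ // Acta Mathematica.~--- 1951.~--- vol.~85.~--- pp.~203--362.
\item I.~Dinur, O.~Regev, C.~Smyth. The hardness of 3-uniform hypergraph coloring // Combinatorica.~--- 2005.~--- vol.~25, no.~5.~--- pp.~519--535.
\item V.~Guruswami, X.~Ren, S.~Tang. Strong inapproximability for a promise rank problem.~--- arXiv:2605.11545, 2026.
\end{enumerate}
\end{document}
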